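\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cplus}{{\C^{+}}}
\newcommand{\cminus}{{\C^{-}}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\dA}{\mathbf A}
\newcommand{\dB}{\mathbf B}
\newcommand{\dC}{\mathbf C}
\newcommand{\dD}{\mathbf D}
\newcommand{\ud}{\,{\mathrm d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
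\newcommand{\res}[1]{\operatorname{res}(#1)}
\newcommand{\bbm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Passive realizations with nearly minimal resolvent]{Passive realizations with nearly minimal resolvent for operator-valued Schur functions on the right half-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every nonconstant operator Schur function on the right half-plane, with separable coefficient spaces, we construct a controllable and observable passive realization whose resolvent norm is, at every point of the imaginary axis and up to an absolute factor, the smallest among all passive realizations. We express this norm, up to absolute factors, in terms of the function. This determines which Schur functions have an exponentially stable, a polynomially stable or a bounded analytic passive realization. We also find the exact supremum of the exponential decay rates. Bounded continuation to a larger half-plane does not suffice for exponential stability: together with a Szeg\H{o} condition on the norm of the function it gives the decay rate $t^{-1/2}$ for smooth states, and the exponent is sharp. The method also characterizes the scalar autocorrelation functions of exponentially stable contraction semigroups.
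\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By the bounded real lemma of Kalman, Yakubovich and Popov, a rational matrix function $\varphi$ that is contractive on the right half-plane $\cplus$ can be written as $\varphi(\mu)=D+C(\mu-A)^{-1}B$, where the system
$$
 \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)
$$
is minimal and \emph{passive}: its trajectories satisfy
\begin{equation}\label{eq:passive}
 \|x(t_2)\|^2-\|x(t_1)\|^2\le E(t_1,t_2):=\int_{t_1}^{t_2}\big(\|u(t)\|^2-\|y(t)\|^2\big)\ud t .
\end{equation}
The eigenvalues of $A$ are the poles of $\varphi$. Hence the stored energy $\|x(t)\|^2$ of the unforced system decays exponentially, at a rate that can be read off from $\varphi$.

Now let $\cU$ and $\cY$ be Hilbert spaces; all Hilbert spaces in this paper are separable. The Schur class $\cS(\cplus;\cU,\cY)$ consists of the holomorphic functions on $\cplus$ whose values are contractions from $\cU$ to $\cY$. Every such function is the transfer function of a passive system node \cite{ArNu96}. Ball, Kurula, Staffans and Zwart \cite{BKSZ} gave two canonical realizations of this kind, on the de Branges-Rovnyak spaces of $\varphi$. These models do not in general share the stability of the function. For instance, if $\|\varphi\|_\infty<1$, then the observable model is the backward shift on a renormed Hardy space, and its spectrum is the closed left half-plane even for rational $\varphi$. The situation is better for inner functions, by the following result of Jacob and Zwart \cite{JaZw02}, \cite[Thm 2.9]{JaZw17}, which rests on work of Moeller \cite{Moe62} and Gearhart \cite{Gea78}.

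\begin{thm}\label{T:inner}
The backward shift realization of a scalar inner function $\varphi$ on $H^2\ominus\varphi H^2$ is exponentially stable if and only if $1/\varphi$ is bounded on some strip $0<\re\mu<\alpha$.
\end{thm}

We determine, for an arbitrary Schur function, how stable a passive realization can be. The answer depends on the losses of $\varphi$ as well as on its singularities. On $i\R$ put
$$
 \Delta:=(1-\varphi^*\varphi)^{1/2},\qquad \Delta_*:=(1-\varphi\varphi^*)^{1/2}.
$$
Let $a^*a$ and $bb^*$ be the maximal factorable minorants of $\Delta^2$ and $\Delta_*^2$, with $a$ outer and $b$ co-outer (see Section \ref{sec:theta}). Write $a=V\Delta$ and $b=\Delta_*W$, where $V$ vanishes on $\ker\Delta$ and $W^*$ on $\ker\Delta_*$. The \emph{completed scattering function} of $\varphi$ is
\begin{equation}\label{eq:theta}
 \Theta:=\bbm{\varphi&b\\a&c},\qquad c:=-V\varphi^*W .
\end{equation}
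It is defined and contractive almost everywhere on $i\R$. The entry $c$ need not extend holomorphically to either half-plane.

\begin{defn}\label{D:delta}
Let $G\subset\C$ be open. A function $F$ on $i\R$ \emph{continues to the left in $G$ with bound $M$} if there is a holomorphic function on $G\cap\cminus$, again denoted by $F$, such that $\|F\|\le M$ and $F(-x+i\omega)\to F(i\omega)$ strongly as $x\downarrow0$, for almost all $i\omega\in G$. If in addition $F$ is unitary almost everywhere on $G\cap i\R$, then $F$ is \emph{lossless on $G$ with bound $M$}. With $\sup\emptyset=0$, we put
$$
 \delta_\varphi(\omega):=\sup\{r>0\mid \Theta\text{ is lossless on the disk }|\mu-i\omega|<r\text{ with bound }4\}.
$$
\end{defn}

The following is our main result. We set $\|(i\omega-A)^{-1}\|=\infty$ when $i\omega$ is in the spectrum of $A$, and $1/0=\infty$.

\begin{thm}\label{T:main}
There is an absolute constant $K_0$ such that the following hold for every nonconstant $\varphi\in\cS(\cplus;\cU,\cY)$:
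\begin{enumerate}
\item The main operator $A$ of every passive realization of $\varphi$ satisfies
$$
 \|(i\omega-A)^{-1}\|\ge\frac1{2\delta_\varphi(\omega)},\qquad\omega\in\R.
$$
\item There is a controllable and observable passive realization of $\varphi$ whose main operator $A_\varphi$ satisfies
$$
 \|(i\omega-A_\varphi)^{-1}\|\le\frac{K_0}{\delta_\varphi(\omega)},\qquad\omega\in\R.
$$
\end{enumerate}
\end{thm}

Thus a single realization is optimal at all frequencies simultaneously, up to the factor $2K_0$. We denote the semigroup of a realization by $T(t)$.

\begin{cor}\label{C:classes}
A nonconstant $\varphi\in\cS(\cplus;\cU,\cY)$ has a passive realization whose semigroup
\begin{enumerate}
\item is exponentially stable if and only if $\inf_\omega\delta_\varphi(\omega)>0$;
\item satisfies $\|T(t)(1-A)^{-1}\|=O(t^{-1/\beta})$ as $t\to\infty$, for a given $\beta>0$, if and only if $\inf_\omega(1+|\omega|)^\beta\delta_\varphi(\omega)>0$;
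\item is bounded analytic if and only if $\inf_{\omega\ne0}\delta_\varphi(\omega)/|\omega|>0$.
\end{enumerate}
In each case the realization of Theorem \ref{T:main} has the property.
\end{cor}

For scalar functions the conditions on $\Theta$ reduce to an explicit inequality.

\begin{thm}\label{T:scalar}
Let $\varphi$ be a nonconstant scalar Schur function. Let $d_\varphi(\omega)$ be the supremum of the $r>0$ such that $\varphi$ continues to the left in the disk $|\mu-i\omega|<r$ with bound $4$ and, on the left half of that disk,
\begin{equation}\label{eq:scalar}
 \big|1-\varphi(\mu)\overline{\varphi(-\overline\mu)}\big|\le16\exp\left(\frac1\pi\int_\R\frac{|\re\mu|}{|\mu-i\tau|^2}\log\big(1-|\varphi(i\tau)|^2\big)\ud\tau\right),
\end{equation}
where $\exp(-\infty)=0$. Then Theorem \ref{T:main} (with another absolute constant) and Corollary \ref{C:classes} hold with $d_\varphi$ in place of $\delta_\varphi$.
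\end{thm}

The supremum of the exponential rates can be found exactly, and it has a description that needs no factorization. Consider inputs $u\in L^2(\R;\cU)$ whose support is bounded to the left, and the outputs $y$ that $\varphi$ produces from them. Let $\eta(t)\in[0,1]$ be the least constant such that
\begin{equation}\label{eq:eta}
 -E(t,\infty)\le\eta(t)\,E(-\infty,0)\qquad\text{whenever }u=0\text{ on }(0,t).
\end{equation}
This is the largest fraction of the supplied energy that can be recovered after a pause of length $t$.

\begin{thm}\label{T:rate}
For a nonconstant $\varphi\in\cS(\cplus;\cU,\cY)$ the following elements of $[0,\infty]$ are equal:
\begin{align*}
 \alpha_1&:=\sup\{\alpha>0\mid\varphi\text{ has a passive realization with }\|T(t)\|=O(e^{-\alpha t})\},\\
 \alpha_2&:=\sup\{\alpha>0\mid\Theta\text{ is lossless on }\re\mu>-\alpha\text{ with some bound}\},\\
 \alpha_3&:=\liminf_{t\to\infty}\frac1{2t}\log\frac1{\eta(t)}.
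\end{align*}
\end{thm}

Rational functions and Theorem \ref{T:inner} suggest that a Schur function which is bounded on a larger half-plane should have an exponentially stable passive realization. This is false, even under a Szeg\H{o} condition.

\begin{thm}\label{T:szego}
Let $\varphi\in\cS(\cplus;\cU,\cY)$ extend to a bounded holomorphic function on $\re\mu>-\sigma$ for some $\sigma>0$, and assume that
\begin{equation}\label{eq:szego}
 \int_\R\frac{\log(1-\|\varphi(i\tau)\|^2)}{1+\tau^2}\ud\tau>-\infty .
\end{equation}
Then $\varphi$ has a passive realization with $\|T(t)(1-A)^{-1}\|=O(t^{-1/2})$.

The exponent is sharp. For each $\beta\in(0,2)$ there is a scalar $\varphi$ satisfying these assumptions which has a passive realization with $\|T(t)(1-A)^{-1}\|=O(t^{-\gamma})$ for $\gamma=1/\beta$, but for no larger $\gamma$.
\end{thm}

Section \ref{sec:posdef} contains a further application of the method. A scalar continuous positive definite function is an autocorrelation of an exponentially stable contraction semigroup precisely when the maximal correlation between its past and future decays exponentially.

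We now describe the closest earlier work. The question whether a realization can be chosen to reflect the singularities of its transfer function goes back to Baras, Brockett and Fuhrmann \cite{BBF74}. When passivity is not required, one can use a Cauchy integral over a contour, as in \cite{BGK79}, and we borrow this device. Arov \cite{Arov79} connected \emph{strong} stability of passive realizations with the factorization of $\Delta^2$ and $\Delta_*^2$ and with Darlington synthesis; see also \cite{DoHe73}. The function $c$ in \eqref{eq:theta} is known from this theory as the scattering suboperator. Arov and Nudelman \cite{ArNu02} used it to decide when all minimal passive realizations are similar. Ball, ter Horst and Kurula \cite{BHK} gave sufficient conditions for an exponentially stable well-posed system with $\|\varphi\|_\infty<1$ to be similar to a passive one. We are not aware of an earlier criterion for exponential stability, or for any other uniform decay rate, that covers all Schur functions, even scalar ones. The obstruction in Theorem \ref{T:szego} occurs neither for scalar inner functions nor when $\|\varphi\|_\infty<1$.

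The lower bound in Theorem \ref{T:main} is obtained in Section \ref{sec:lower} by opening the loss channels of a given realization. For the upper bound, in Section \ref{sec:model}, we place a space of Cauchy integrals between the de Branges-Rovnyak spaces of $\bbm{\varphi&b}$ and of $\varphi$. Averaging the two models then makes this space passive in an equivalent norm. The averaging uses the convexity of the dissipation inequality, familiar from Willems' theory of storage functions \cite{Wil72}, and it needs no margin in the inequality $\|\varphi\|_\infty\le1$.

\medskip\noindent{\bf Notation.}

\smallskip\noindent
\begin{tabular}{@{}p{2.2cm}p{9.8cm}@{}}
$\C^\pm$: & The open right and left half-planes.\\
$L^2$, $H^2_\pm$, $P_\pm$: & Vector-valued $L^2$ for the measure $\mathrm d\omega/2\pi$ on $i\R$ (or on $\R$), the Hardy spaces of $\C^\pm$, and the orthogonal projections onto them.\\
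$\res A$: & The resolvent set of $A$.\\
$F^\#$: & The function $\mu\mapsto F(-\overline\mu)^*$. If $F$ is a Schur function, then $F^\#$ continues $F^*$ to the left in $\C$ with bound $1$.\\
$R_\lambda$: & The operator $(R_\lambda f)(\mu)=(f(\mu)-f(\lambda))/(\lambda-\mu)$.\\
$S(t)$: & The backward shift $f\mapsto P_+(e^{t\mu}f)$ on $H^2_+$. Its generator has the resolvent $R_\lambda$, $\lambda\in\cplus$.\\
$\Omega_\delta$: & The domain $\{\mu\mid\re\mu>-\delta(\im\mu)\}$, for continuous $\delta\ge0$.\\
Lifted norm: & The norm $\|f\|=\min\{\|x\|\mid\Pi x=f\}$ on the range of a bounded Hilbert space operator $\Pi$.
\end{tabular}

\section{The completed scattering function}\label{sec:theta}

We use the following facts from \cite[Sections V.2 and V.4]{SzNF}. There are a Hilbert space $\cY'$, possibly zero, and an outer function $a\in\cS(\cplus;\cU,\cY')$ with $a^*a\le\Delta^2$ a.e., such that every Schur function $a'$ with $a'^*a'\le\Delta^2$ a.e.\ is of the form $a'=\theta a$ with $\theta$ a Schur function. Being outer, $a$ has dense range a.e.\ on $i\R$. Applying this to $\mu\mapsto\varphi(\overline\mu)^*$ gives $b\in\cS(\cplus;\cU',\cY)$, injective a.e.\ and with $bb^*\le\Delta_*^2$, such that every Schur function $b'$ with $b'b'^*\le\Delta_*^2$ is of the form $b'=b\vartheta$ with $\vartheta$ a Schur function. The functions $a$ and $b$ are unique up to constant unitary factors, which do not affect $\delta_\varphi$.

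The losses that are not accounted for by $a$ and $b$ are
$$
 \Lambda:=(\Delta^2-a^*a)^{1/2},\qquad\Lambda_*:=(\Delta_*^2-bb^*)^{1/2}.
$$

\begin{lem}\label{L:theta}
There is a measurable function $\widehat\Theta$ on $i\R$, whose values are contractions from $\cU\oplus\cU'\oplus\cY$ to $\cY\oplus\cY'\oplus\cU$, of the form
$$
 \widehat\Theta=\bbm{\varphi&b&\Lambda_*\\a&c&*\\\Lambda&*&*}.
$$
The following claims hold almost everywhere:
\begin{enumerate}
\item The first column $\chi$ of $\widehat\Theta$ is isometric, and $\chi^*\widehat\Theta=\bbm{1&0&0}$.
\item Where $\Theta$ is unitary, $\widehat\Theta=\sbm{\Theta&0\\0&*}$. In particular, $\Lambda=0$ there.
\item Where $a^*a=\Delta^2$ and $bb^*=\Delta_*^2$, the operator $\Theta$ is unitary.
\end{enumerate}
\end{lem}

\begin{proof}
Take the polar decompositions $\sbm{a\\\Lambda}=\widehat V\Delta$ and $\bbm{b&\Lambda_*}=\Delta_*\widehat W$. The partial isometry $\widehat V$ is the strong limit of $\sbm{a\\\Lambda}(\Delta+1/n)^{-1}$, so it is measurable, and likewise for $\widehat W^*$. The first components of $\widehat V$ and $\widehat W$ are $V$ and $W$. Put
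$$
 \widehat\Theta:=\bbm{1&0\\0&\widehat V}J\bbm{1&0\\0&\widehat W},\qquad J:=\bbm{\varphi&\Delta_*\\\Delta&-\varphi^*}.
$$
Since $J$ is unitary, $\widehat\Theta$ is a contraction of the stated form.

The column $\chi$ is isometric by the definition of $\Lambda$. A contraction $Z$ with $\|Zv\|=\|v\|$ satisfies $Z^*Zv=v$, and this gives claim 1. Claim 2 holds for every contraction with a unitary diagonal block. In the situation of claim 3, $V$ maps $(\ker\Delta)^\perp$ unitarily onto $\cY'$ and $W$ maps $\cU'$ unitarily onto $(\ker\Delta_*)^\perp$. Since $J$ maps $\cU\oplus(\ker\Delta_*)^\perp$ onto $\cY\oplus(\ker\Delta)^\perp$, it follows that $\Theta$ is unitary.
\end{proof}

\begin{lem}\label{L:delta}
If $\varphi$ is not constant, then $\delta_\varphi$ is finite and $1$-Lipschitz, and $\Theta$ is lossless on $\Omega_{\delta_\varphi}$ with bound $4$.
\end{lem}

\begin{proof}
If two disks centered on $i\R$ meet, then the left half of their intersection is connected and borders on an interval of $i\R$. By the boundary uniqueness theorem for bounded holomorphic functions, the continuations of $\Theta$ in the two disks agree. Hence $\Theta$ is lossless with bound $4$ on the union of all disks in Definition \ref{D:delta}. This union contains $\Omega_{\delta_\varphi}\setminus\cplus$. If $\delta_\varphi$ were infinite somewhere, then $\varphi$ would be the boundary function of bounded holomorphic functions on both half-planes, and hence constant. Finally, the disk of radius $r$ about $i\omega$ contains the disk of radius $r-|\omega-\tau|$ about $i\tau$, so $\delta_\varphi(\tau)\ge\delta_\varphi(\omega)-|\omega-\tau|$.
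\end{proof}

\section{Background on passive system nodes}\label{sec:nodes}

\subsection{System nodes and their Cayley transforms}

We follow the terminology of \cite{StafBook} and \cite[Section 3]{BKSZ}. A system node with state space $\cX$ is a closed operator $\sbm{x\\u}\mapsto\sbm{z\\y}$. It has a main operator $A$, which generates a $C_0$-semigroup $T(t)$, a control operator $B$ and an observation operator $C$. For $\mu\in\res A$ the operator $N(\mu):=(\mu-A|_\cX)^{-1}B$ is bounded from the input space to $\cX$, and the node maps
\begin{equation}\label{eq:eigen}
 \bbm{N(\mu)u\\u}\mapsto\bbm{\mu N(\mu)u\\\Phi(\mu)u},
\end{equation}
where $\Phi$ is the transfer function, holomorphic on $\res A$.

The node is \emph{passive} if $2\re(z,x)\le\|u\|^2-\|y\|^2$ on its domain, \emph{energy preserving} if equality holds, and \emph{conservative} if both the node and its adjoint are energy preserving. A passive node is well posed, $T(t)$ is a contraction semigroup, and the trajectories satisfy \eqref{eq:passive}, with equality in the energy-preserving case. A passive node \emph{realizes} $\varphi$ if $\Phi=\varphi$ on $\cplus$. The next result is in \cite{ArNu96} and \cite[Section 12.3]{StafBook}.

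\begin{prop}\label{P:cayley}
The formulas
$$
 \dA=2(1-A)^{-1}-1,\quad\dB=\sqrt2\,N(1),\quad\dC=\sqrt2\,C(1-A)^{-1},\quad\dD=\Phi(1)
$$
define a bijection between passive system nodes and contractions $\sbm{\dA&\dB\\\dC&\dD}$ for which $1+\dA$ is injective. It preserves controllability and observability, conservative nodes correspond to unitary operators, and
$$
 \Phi(\mu)=\dD+z\dC(1-z\dA)^{-1}\dB,\qquad z=\frac{1-\mu}{1+\mu},\quad\mu\in\cplus.
$$
\end{prop}

\subsection{Passive function spaces}

Fix $\varphi\in\cS(\cplus;\cU,\cY)$. For $f\in H^2_+(\cY)$ and $u\in\cU$ put
$$
 \dA_of:=2R_1f-f,\quad\dB_ou:=\sqrt2\,R_1(\varphi u),\quad\dC_of:=\sqrt2f(1),\quad\dD_ou:=\varphi(1)u.
$$

\begin{defn}
A Hilbert space $\cX$ continuously contained in $H^2_+(\cY)$ is a \emph{passive space for $\varphi$} if, for all $f\in\cX$ and $u\in\cU$, we have $\dA_of+\dB_ou\in\cX$ and
$$
 \|\dA_of+\dB_ou\|_\cX^2+\|\dC_of+\dD_ou\|^2\le\|f\|_\cX^2+\|u\|^2 .
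$$
\end{defn}

The basic example is the de Branges-Rovnyak space $\cH(\varphi)$, which consists of the $f\in H^2_+(\cY)$ for which
\begin{equation}\label{eq:dbr}
 \|f\|_\varphi^2:=\sup\big\{\|f+\varphi p\|^2-\|p\|^2\mid p\in H^2_+(\cU)\big\}
\end{equation}
is finite. It equals the range of $(1-M_\varphi M_\varphi^*)^{1/2}$ with the lifted norm, where $M_\varphi$ is multiplication by $\varphi$ on $H^2_+$; see \cite[Section 2]{BKSZ}. On $\cH(\varphi)$ the four operators above form the Cayley transform of the observable co-energy-preserving model \cite[Section 6.2]{BKSZ}, so $\cH(\varphi)$ is a passive space for $\varphi$.

The row $\psi:=\bbm{\varphi&b}$ is also a Schur function. Setting its second input equal to zero, we see that $\cH(\psi)$ is another passive space for $\varphi$.

\begin{lem}\label{L:spaces}
The following claims are true:
\begin{enumerate}
\item A passive space $\cX$ for $\varphi$ is the state space of an observable passive realization of $\varphi$ with $T(t)=S(t)|_\cX$ and $(\lambda-A)^{-1}=R_\lambda|_\cX$, $\lambda\in\cplus$.
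\item For any passive realization of $\varphi$, the range of $\mathfrak C:x\mapsto C(\cdot-A)^{-1}x$, with the lifted norm, is a passive space for $\varphi$, and $\mathfrak CT(t)=S(t)\mathfrak C$.
\end{enumerate}
\end{lem}

\begin{proof}
The operator $1+\dA_o=2R_1$ is injective, since $H^2_+$ contains no nonzero constants. Proposition \ref{P:cayley} gives a passive node with $(1-A)^{-1}=R_1|_\cX$. The inclusion $\cX\to H^2_+$ thus intertwines the resolvents at $1$, and hence the semigroups and the resolvents on $\cplus$. With $z$ as in Proposition \ref{P:cayley}, we have $f(\mu)=z(\dA_of)(\mu)+\frac{\sqrt2}{1+\mu}\dC_of$. Iteration gives
$$
 f(\mu)=\frac{\sqrt2}{1+\mu}\,\dC_o(1-z\dA_o)^{-1}f .
$$
This proves observability, and the choice $f=\dB_ou$ shows that the transfer function is $\varphi$.

In claim 2, $\mathfrak Cx$ is the Laplace transform of the output with initial state $x$ and zero input. Hence $\mathfrak C$ is a contraction into $H^2_+$ and $\mathfrak CT(t)=S(t)\mathfrak C$. The resolvent identity and the formula $\varphi(\mu)-\varphi(1)=(1-\mu)C(\mu-A)^{-1}N(1)$ give $\mathfrak C(\dA x+\dB u)=\dA_o\mathfrak Cx+\dB_ou$ and $\dC x=\dC_o\mathfrak Cx$. The claim now follows because $\sbm{\dA&\dB\\\dC&\dD}$ is a contraction.
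\end{proof}

The map $\mathfrak C$ and its intertwining properties are studied in detail in \cite[Section 2]{BKS}.

\section{The lower bound for arbitrary passive realizations}\label{sec:lower}

\begin{prop}\label{P:lower}
Let $A$ be the main operator of a passive realization of $\varphi$. Then $\Theta$ is unitary a.e.\ on $i\R\cap\res A$. It is there a.e.\ the strong limit from the left of a holomorphic function on $\cminus\cap\res A$ which satisfies
\begin{equation}\label{eq:lower}
 \|\Theta(\mu)\|^2\le1+\big(1+2|\re\mu|\,\|(\mu-A)^{-1}\|\big)^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $\mathbf U$ be the Cayley transform of the realization. The unitary operator
$$
 \bbm{\mathbf U&(1-\mathbf U\mathbf U^*)^{1/2}\\(1-\mathbf U^*\mathbf U)^{1/2}&-\mathbf U^*}
$$
has the same upper left entry $\dA$ as $\mathbf U$. We regard the added coordinates as further inputs and outputs. Proposition \ref{P:cayley} then gives a conservative node with main operator $A$, whose transfer function on $\cplus$ is a Schur function of the form $\Phi=\sbm{\varphi&b'\\a'&c'}$. Energy preservation and \eqref{eq:eigen} give, for this node,
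\begin{equation}\label{eq:energy}
 1-\Phi(\mu)^*\Phi(\mu)=2\re\mu\,N(\mu)^*N(\mu),\qquad\mu\in\res A.
\end{equation}
By this identity and its dual, $\Phi$ is unitary on $I:=i\R\cap\res A$.

Let $\mu\in\cminus\cap\res A$. The resolvent identity yields
$$
 N(\mu)=\big(1+2|\re\mu|(\mu-A)^{-1}\big)N(-\overline\mu),
$$
and $2|\re\mu|\,\|N(-\overline\mu)\|^2\le1$ by \eqref{eq:energy}. Inserting this in \eqref{eq:energy}, we find that $\|\Phi(\mu)\|^2$ is at most the right-hand side of \eqref{eq:lower}.

It remains to pass from $\Phi$ to $\Theta$. Since $\Phi$ is contractive, $a'^*a'\le\Delta^2$ and $b'b'^*\le\Delta_*^2$ a.e.\ on $i\R$. Hence $a'=\theta a$ and $b'=b\vartheta$ with Schur functions $\theta$ and $\vartheta$. Almost everywhere on $I$ we have
$$
 \Delta^2=a'^*a'=a^*\theta^*\theta a\le a^*a\le\Delta^2 .
$$
Thus $a^*a=\Delta^2$ and, because $a$ has dense range, $\theta^*\theta=1$. In the same way $bb^*=\Delta_*^2$ and $\vartheta\vartheta^*=1$ a.e.\ on $I$. By Lemma \ref{L:theta}, $\Theta$ is unitary there, and in particular $\varphi^*b+a^*c=0$. Multiplying $\varphi^*b'+a'^*c'=0$ by $\vartheta^*$ from the right gives $\varphi^*b+a^*\theta^*c'\vartheta^*=0$. As $a^*$ is injective, $c=\theta^*c'\vartheta^*$. Consequently
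$$
 \bbm{1&0\\0&\theta^\#(\mu)}\Phi(\mu)\bbm{1&0\\0&\vartheta^\#(\mu)},\qquad\mu\in\cminus\cap\res A,
$$
has the boundary values $\Theta$ a.e.\ on $I$. Its norm is at most $\|\Phi(\mu)\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}.1]
Suppose that $m:=\|(i\omega-A)^{-1}\|$ is finite. On the disk $|\mu-i\omega|<1/(2m)$ the Neumann series gives $\|(\mu-A)^{-1}\|\le2m$. By Proposition \ref{P:lower}, $\Theta$ is lossless on this disk with bound $\sqrt{10}<4$. Hence $\delta_\varphi(\omega)\ge1/(2m)$.
\end{proof}

\section{The functional model with nearly minimal resolvent}\label{sec:model}

\subsection{Averaging two passive spaces}

\begin{lem}\label{L:average}
Let $\cX_1\subset\cX\subset\cX_2$ be Hilbert spaces continuously contained in $H^2_+(\cY)$, with both inclusions of norm at most $K$. Assume that $\dA_o$ is a contraction on each of the three spaces. Then
\begin{equation}\label{eq:norm}
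 \tn f^2:=\inf_{g\in\cX_1}\Big(\tfrac12\|g\|_{\cX_1}^2+\tfrac12\|2f-g\|_{\cX_2}^2+\|f-g\|_\cX^2\Big)
\end{equation}
defines a Hilbert space norm on $\cX$ in which $\dA_o$ is a contraction, and
$$
 (1+2K^2)^{-1}\|f\|_\cX^2\le\tn f^2\le(1+2K^2)\|f\|_\cX^2 .
$$
If $\cX_1$ and $\cX_2$ are passive spaces for $\varphi$, then so is $\cX$ with this norm.
\end{lem}

\begin{proof}
The expression being minimized is a nonnegative quadratic form in $(f,g)$, so its infimum over $g$ is a quadratic form in $f$. The upper bound follows by taking $g=0$. The lower bound follows from $\|f\|_\cX\le\|f-g\|_\cX+K\|g\|_{\cX_1}$ and the Cauchy-Schwarz inequality. Replacing $(f,g)$ by $(\dA_of,\dA_og)$ does not increase any of the three terms, so $\dA_o$ is a contraction.

Now let $\cX_1$ and $\cX_2$ be passive spaces, and fix $f\in\cX$, $g\in\cX_1$ and $u\in\cU$. Put $f':=\dA_of+\dB_ou\in\cX$ and $g':=\dA_og+\dB_ou\in\cX_1$. Then
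$$
 2f'-g'=\dA_o(2f-g)+\dB_ou,\qquad f'-g'=\dA_o(f-g).
$$
With $y_1:=\dC_og+\dD_ou$ and $y_2:=\dC_o(2f-g)+\dD_ou$ we therefore have
\begin{align*}
 \|g'\|_{\cX_1}^2+\|y_1\|^2&\le\|g\|_{\cX_1}^2+\|u\|^2,\\
 \|2f'-g'\|_{\cX_2}^2+\|y_2\|^2&\le\|2f-g\|_{\cX_2}^2+\|u\|^2,\\
 \|f'-g'\|_\cX^2&\le\|f-g\|_\cX^2 .
\end{align*}
The vector $y:=\dC_of+\dD_ou$ equals $\frac12(y_1+y_2)$, so $\|y\|^2\le\frac12\|y_1\|^2+\frac12\|y_2\|^2$. Add the three inequalities with the weights $\frac12,\frac12,1$ and take the infimum over $g$. The result is $\tn{f'}^2+\|y\|^2\le\tn f^2+\|u\|^2$.
\end{proof}

\subsection{Cauchy integrals over a Lipschitz graph}

Let $\delta:\R\to[0,\infty)$ have Lipschitz constant at most $L$. Put $O:=\{\omega\mid\delta(\omega)>0\}$, and parametrize $\partial\Omega_\delta$ by $\zeta(\omega):=-\delta(\omega)+i\omega$. For a vector-valued $g\in L^2$ we define
$$
 (Qg)(\mu):=\frac1{2\pi}\int_\R\frac{g(\omega)}{\mu-\zeta(\omega)}\ud\omega,\qquad\mu\in\Omega_\delta .
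$$
This function is holomorphic on the connected set $\Omega_\delta$, so it is determined by its restriction to $\cplus$. A direct computation gives
\begin{equation}\label{eq:RQ}
 R_\lambda Qg=Q\big((\lambda-\zeta)^{-1}g\big),\qquad\lambda\in\Omega_\delta .
\end{equation}

The norm of a function $h\in H^2_\pm$ is dominated by the Poisson integral of its boundary norm. By the Hardy-Littlewood maximal theorem there is thus an absolute constant $\kappa\ge1$ such that
\begin{equation}\label{eq:max}
 \frac1{2\pi}\int_\R\sup_{x\ge0}\|h(\pm x+i\omega)\|^2\ud\omega\le\kappa^2\|h\|^2,\qquad h\in H^2_\pm .
\end{equation}
In particular, $h\mapsto h(-\overline\zeta)$ is bounded from $H^2_+$ to $L^2$. Testing on reproducing kernels shows that its adjoint is $Q$. Hence $Q$ maps $L^2$ into $H^2_+$ with norm at most $\kappa$, and
\begin{equation}\label{eq:Qadj}
 (Qg,h)=\big(g,h(-\overline\zeta)\big),\qquad g\in L^2,\ h\in H^2_+ .
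\end{equation}

\begin{lem}\label{L:contour}
Let the bounded measurable operator function $\Psi$ on $i\R$ continue to the left in $\Omega_\delta$ with bound $M$. Suppose that $F\in L^2$ and $h\in H^2_-$ satisfy $F=\Psi h$ a.e.\ on $iO$. Then $P_+F=Qg$ for some $g\in L^2$ with
$$
 \|g\|\le\|F\|+\kappa M(1+L)\|h\|.
$$
\end{lem}

\begin{proof}
For $0<r<1$ put $\zeta_r(\omega):=-r\delta(\omega)+i\omega$, and fix $\mu\in\cplus$. We claim that
\begin{equation}\label{eq:deform}
 \int_O\frac{(\Psi h)(i\omega)}{\mu-i\omega}\ud\omega=\int_O\frac{-i\zeta_r'(\omega)\,(\Psi h)(\zeta_r(\omega))}{\mu-\zeta_r(\omega)}\ud\omega .
\end{equation}
We have $|\zeta_r'|\le1+L$ and $|\mu-\zeta_r(\omega)|\ge|\mu-i\omega|$. By \eqref{eq:max}, both sides are continuous in $h\in H^2_-$. It is therefore enough to consider $h(s)=v/(\lambda-s)$ with $\lambda\in\cplus$ and a fixed vector $v$.

For such $h$, the function $\Psi(s)h(s)/(\mu-s)$ is holomorphic and $O((1+|s|)^{-2})$ on $\Omega_\delta\cap\cminus$. On each component interval of $O$, its integral along $\zeta_r$ is independent of $r$ by Cauchy's theorem. Indeed, the horizontal segment joining two of these curves at height $\omega$ has length at most $\delta(\omega)$. This length tends to zero at a finite endpoint of the interval and is $O(|\omega|)$ at an infinite one, so the segments contribute nothing in the limit. We sum over the components and let $r\downarrow0$. Dominated convergence gives \eqref{eq:deform}.

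Let $g_r$ be the numerator on the right of \eqref{eq:deform} on $O$, and let $g_r(\omega):=F(i\omega)$ outside $O$. By \eqref{eq:max}, $g_r$ satisfies the asserted bound, and by \eqref{eq:deform}
$$
 (P_+F)(\mu)=\frac1{2\pi}\int_\R\frac{F(i\omega)}{\mu-i\omega}\ud\omega=\frac1{2\pi}\int_\R\frac{g_r(\omega)}{\mu-\zeta_r(\omega)}\ud\omega,\qquad\mu\in\cplus.
$$
As $r\uparrow1$, $(\mu-\zeta_r)^{-1}\to(\mu-\zeta)^{-1}$ in $L^2$. Any weak limit point $g$ of $g_r$ therefore has the required properties.
\end{proof}

\subsection{Construction of the realization}

\begin{prop}\label{P:upper}
Let $\delta\ge0$ have Lipschitz constant at most $L$, and assume that $\Theta$ is lossless on $\Omega_\delta$ with bound $M$. Then $\varphi$ has a controllable and observable passive realization with $\Omega_\delta\subset\res A$. In an equivalent Hilbert space norm on the state space,
\begin{equation}\label{eq:dist}
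 \|(\lambda-A)^{-1}\|\le\frac1{\dist(\lambda,\partial\Omega_\delta)},\qquad\lambda\in\Omega_\delta .
\end{equation}
The constants of the equivalence depend only on $M$ and $L$.
\end{prop}

\begin{proof}
Let $\cM$ be the closed subspace of all $g=(g_1,g_2,g_3)\in L^2(\cY\oplus\cY'\oplus\cU)$ such that
\begin{equation}\label{eq:M}
 (Qg_1,\varphi p)+(Qg_2,ap)+(g_3,\Lambda p)=0\qquad\text{for all }p\in H^2_+(\cU).
\end{equation}
The state space will be obtained from $\cX:=\{Qg_1\mid g\in\cM\}$, with the norm lifted from $\cM$.

\emph{Step 1: The resolvent on $\cX$.} By Lemma \ref{L:theta}.2, $\Lambda$ vanishes a.e.\ on $iO$, while $-\overline{\zeta(\omega)}=i\omega$ outside $O$. In view of \eqref{eq:Qadj}, the left-hand side of \eqref{eq:M} equals
$$
 \big(\varphi(-\overline\zeta)^*g_1+a(-\overline\zeta)^*g_2+\Lambda g_3,\ p(-\overline\zeta)\big).
$$
For $\lambda\in\cplus$, multiplying $g$ by $(\lambda-\zeta)^{-1}$ has the same effect on this expression as replacing $p$ by the $H^2_+$ function $p(\mu)/(\mu+\overline\lambda)$. Thus $\cM$ is invariant under this multiplication for $\lambda\in\cplus$. Since $\lambda\mapsto(\lambda-\zeta)^{-1}g$ is holomorphic on $\Omega_\delta$, the invariance holds for all $\lambda\in\Omega_\delta$. By \eqref{eq:RQ},
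\begin{equation}\label{eq:Rbound}
 \|R_\lambda f\|_\cX\le\frac{\|f\|_\cX}{\dist(\lambda,\partial\Omega_\delta)},\qquad f\in\cX,\ \lambda\in\Omega_\delta .
\end{equation}
The operator $\dA_o=2R_1-1$ corresponds to multiplication by $(1+\zeta)/(1-\zeta)$, which has modulus at most one. Hence $\dA_o$ is a contraction on $\cX$.

\emph{Step 2: $\cX\subset\cH(\varphi)$.} Let $g\in\cM$ and $G:=(Qg_1,Qg_2,g_3)$. By \eqref{eq:M}, $G$ is orthogonal to $\chi p=(\varphi p,ap,\Lambda p)$ for every $p\in H^2_+(\cU)$. Since $\chi$ is isometric,
$$
 \|Qg_1+\varphi p\|^2\le\|G+\chi p\|^2=\|G\|^2+\|p\|^2\le\kappa^2\|g\|^2+\|p\|^2 .
$$
By \eqref{eq:dbr}, the inclusion $\cX\subset\cH(\varphi)$ holds and has norm at most $\kappa$.

\emph{Step 3: $\cH(\psi)\subset\cX$, where $\psi=\bbm{\varphi&b}$.} Define
$$
 \Pi(h,v):=P_+(\psi h+\Lambda_*v),\qquad h\in H^2_-(\cU\oplus\cU'),\ v\in L^2(\cY).
$$
Since $\psi\psi^*+\Lambda_*^2=1$, we have $\Pi\Pi^*=1-M_\psi M_\psi^*$ on $H^2_+(\cY)$. Hence $\cH(\psi)$ is the range of $\Pi$ with the lifted norm. Given $f\in\cH(\psi)$, choose $(h,v)$ of norm $\|f\|_\psi$ with $\Pi(h,v)=f$, and set
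$$
 F=(F_1,F_2,F_3):=\widehat\Theta\bbm{h\\v}.
$$
Then $P_+F_1=f$ and $\|F\|\le\|f\|_\psi$. By Lemma \ref{L:theta}.2, $(F_1,F_2)=\Theta h$ a.e.\ on $iO$. Lemma \ref{L:contour} provides $g_1,g_2$ with $Qg_j=P_+F_j$ for $j=1,2$. Put $g_3:=F_3$.

As $\varphi p$ and $ap$ lie in $H^2_+$, the left-hand side of \eqref{eq:M} equals $(F,\chi p)$. By Lemma \ref{L:theta}.1, $\chi^*F$ is the first component of $h$. It lies in $H^2_-(\cU)$, so $(F,\chi p)=0$. Thus $g\in\cM$ and $f=Qg_1\in\cX$, with
$$
 \|f\|_\cX\le\big(2+\kappa M(1+L)\big)\|f\|_\psi .
$$

\emph{Step 4: Passivity.} Apply Lemma \ref{L:average} with $\cX_1=\cH(\psi)$ and $\cX_2=\cH(\varphi)$. In the norm \eqref{eq:norm}, $\cX$ is a passive space for $\varphi$. The two norms on $\cX$ are equivalent, with constants depending only on $M$ and $L$. Lemma \ref{L:spaces} gives an observable passive realization with $(1-A)^{-1}=R_1$. The bounded operators $R_\lambda$, $\lambda\in\Omega_\delta$, satisfy the resolvent identity on $\cX$. Hence $R_\lambda=(\lambda-A)^{-1}$ throughout $\Omega_\delta$, and \eqref{eq:Rbound} is \eqref{eq:dist}.

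Finally, let $\cX_0$ be the closed span of the vectors $\dA_o^n\dB_ou$, $n\ge0$, $u\in\cU$. It is a passive space for $\varphi$, and its realization is controllable as well as observable. Being invariant under $R_1$, it is invariant under $R_\lambda$ for $\lambda$ near $1$, and then for all $\lambda\in\Omega_\delta$ by analytic continuation. Thus \eqref{eq:dist} persists on $\cX_0$.
\end{proof}

Since $\delta(\omega)\le\delta(\tau)+L|\omega-\tau|\le(1+L)|i\omega-\zeta(\tau)|$ for all $\tau$, we have $\dist(i\omega,\partial\Omega_\delta)\ge\delta(\omega)/(1+L)$. In its passive norm, the realization of Proposition \ref{P:upper} therefore satisfies
\begin{equation}\label{eq:axis}
 \|(i\omega-A)^{-1}\|\le\frac{K(M,L)}{\delta(\omega)},\qquad\omega\in\R.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:main}.2]
By Lemma \ref{L:delta} we may take $\delta=\delta_\varphi$, $M=4$ and $L=1$ in \eqref{eq:axis}.
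\end{proof}

\begin{proof}[Proof of Corollary \ref{C:classes}]
Let $A$ generate a contraction semigroup on a Hilbert space, and put $m(\omega):=\|(i\omega-A)^{-1}\|$. The semigroup is exponentially stable if and only if $m$ is bounded \cite{Gea78}. The decay in claim 2 holds if and only if $m(\omega)/(1+|\omega|)^\beta$ is bounded \cite{BaDu08,BoTo10}. The semigroup is bounded analytic if and only if $|\omega|m(\omega)$ is bounded for $\omega\ne0$ \cite[Thm II.4.6]{EnNa}. Now apply Theorem \ref{T:main}.
\end{proof}

\section{Scalar functions, and recovering the criterion for inner functions}\label{sec:scalar}

\begin{proof}[Proof of Theorem \ref{T:scalar}]
Fix a disk $G$ centered on $i\R$. We show two implications. If $\Theta$ is lossless on $G$ with bound $4$, then the conditions defining $d_\varphi$ hold on $G$. If those conditions hold, then $\Theta$ is lossless on $G$ with bound $32$.

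Suppose first that the integral in \eqref{eq:scalar} diverges. Then $1-|\varphi|^2$ has no nonzero factorable minorant, so $\cU'=\cY'=\{0\}$ and $\Theta=\varphi$. Inequality \eqref{eq:scalar} says that $\varphi\varphi^\#=1$ on $G\cap\cminus$. By boundary uniqueness this is equivalent to $|\varphi|=1$ a.e.\ on $G\cap i\R$, and both implications follow.

If the integral converges, then $a=b$ is the outer function with $|a|^2=1-|\varphi|^2$, and the right-hand side of \eqref{eq:scalar} is $16|a^\#(\mu)|^2$. With $q:=a/\overline a$ we have, on $i\R$,
\begin{equation}\label{eq:thetascalar}
 \Theta=\bbm{\varphi&q\overline a\\q\overline a&-q\overline\varphi},\qquad\det\Theta=-q,\qquad1-\varphi\overline\varphi=q\,\overline a^{\,2},
\end{equation}
and $\Theta$ is unitary. If $\Theta$ continues to the left in $G$ with bound $4$, then $q$ continues with bound $16$. Moreover $1-\varphi\varphi^\#=q(a^\#)^2$ by boundary uniqueness, which gives \eqref{eq:scalar}. Conversely, under the conditions defining $d_\varphi$, the function $(1-\varphi\varphi^\#)/(a^\#)^2$ continues $q$ with bound $16$. Each entry of $\Theta$ then continues with bound $16$, so $\Theta$ continues with bound $32$.

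The first implication gives $d_\varphi\ge\delta_\varphi$, and with it the lower bound. By the second implication and the proof of Lemma \ref{L:delta}, $d_\varphi$ is finite and $1$-Lipschitz, and $\Theta$ is lossless on $\Omega_{d_\varphi}$ with bound $32$. The upper bound now follows from \eqref{eq:axis}.
\end{proof}

If $\varphi$ is scalar and inner, then $\Theta=\varphi$, and its only possible continuation is $1/\varphi^\#$. Thus $\delta_\varphi(\omega)$ is the distance from $i\omega$ to the level set $\{\mu\in\cplus\mid|\varphi(\mu)|<1/4\}$. The condition $\alpha_2>0$ of Theorem \ref{T:rate} becomes the condition of Theorem \ref{T:inner}.

\section{Exponential and polynomial decay rates}\label{sec:rates}

\subsection{The supremum of the exponential rates}

\begin{proof}[Proof of Theorem \ref{T:rate}]
Suppose that a passive realization satisfies $\|T(t)\|=O(e^{-\alpha t})$. Its resolvent is bounded on $\re\mu>-\alpha'$ for each $\alpha'<\alpha$, so Proposition \ref{P:lower} gives $\alpha_2\ge\alpha$. For an input as in \eqref{eq:eta}, with the system initially at rest, \eqref{eq:passive} gives
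$$
 -E(t,\infty)\le\|x(t)\|^2\le\|T(t)\|^2\|x(0)\|^2\le\|T(t)\|^2E(-\infty,0).
$$
Hence $\eta(t)\le\|T(t)\|^2$ and $\alpha_3\ge\alpha$. This proves $\alpha_1\le\alpha_2$ and $\alpha_1\le\alpha_3$.

If $0<\alpha<\alpha_2$, apply Proposition \ref{P:upper} with $\delta\equiv\alpha$. By \eqref{eq:dist} and the Hille-Yosida theorem, $\|T(t)\|\le e^{-\alpha t}$ in the equivalent norm. Hence $\alpha_2\le\alpha_1$.

Finally let $0<\alpha<\alpha_3$. Consider the controllable energy-preserving model of $\varphi$ from \cite[Thm 4.2]{BKSZ}, with state space $\cH_c$. Let $\Gamma$ be its map $\mathfrak C$ from Lemma \ref{L:spaces}; this is the past/future map of \cite{BKS}. An input with compact support in $(-\infty,0]$ drives the model from rest to a state $\xi$ at time $0$ with $\|\xi\|^2=E(-\infty,0)$. By controllability these states are dense in $\cH_c$.

Let the input vanish on $(0,t)$, and let its part after time $t$, translated to start at $0$, have Laplace transform $p\in H^2_+(\cU)$. The corresponding part of the output has Laplace transform $S(t)\Gamma\xi+\varphi p$. Thus \eqref{eq:eta} reads
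$$
 \|S(t)\Gamma\xi+\varphi p\|^2-\|p\|^2\le\eta(t)\|\xi\|^2 .
$$
By continuity this holds for all $\xi\in\cH_c$, and \eqref{eq:dbr} gives
\begin{equation}\label{eq:gamma}
 \|S(t)\Gamma\xi\|_\varphi^2\le\eta(t)\|\xi\|^2,\qquad t\ge0,\ \xi\in\cH_c .
\end{equation}

Let $\cX$ be the Hilbert space of all $f\in\cH(\varphi)$ with
$$
 \|f\|_\cX^2:=\|f\|_\varphi^2+2\alpha\int_0^\infty e^{2\alpha s}\|S(s)f\|_\varphi^2\ud s<\infty .
$$
Since $\|S(s)f\|_\varphi$ is nonincreasing in $s$, we have
$$
 e^{2\alpha t}\|S(t)f\|_\varphi^2\le\|f\|_\varphi^2+2\alpha\int_0^te^{2\alpha s}\|S(s)f\|_\varphi^2\ud s,
$$
and hence $\|S(t)f\|_\cX\le e^{-\alpha t}\|f\|_\cX$. By dominated convergence $S(t)$ is strongly continuous on $\cX$, so its cogenerator $\dA_o$ is a contraction on $\cX$. By \eqref{eq:gamma} and $\alpha<\alpha_3$, the passive space $\cX_1:=\Gamma\cH_c$ is continuously contained in $\cX$. Lemmas \ref{L:average} and \ref{L:spaces}, with $\cX_2=\cH(\varphi)$, give a passive realization on $\cX$ with $\|T(t)\|=O(e^{-\alpha t})$. Hence $\alpha_3\le\alpha_1$.
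\end{proof}

\subsection{Functions that are bounded on a larger half-plane}

\begin{proof}[Proof of the first assertion of Theorem \ref{T:szego}]
Put $\ell(\tau):=-\log(1-\|\varphi(i\tau)\|^2)$, and let $o$ be the scalar outer function with $|o(i\tau)|^2=e^{-\ell(\tau)}$. Both $\Delta^2$ and $\Delta_*^2$ are bounded below by $|o|^2$. By Devinatz's theorem \cite{Dev61}, \cite[Section V.7]{SzNF}, a bounded operator weight is factorable if it has a scalar lower bound with Poisson integrable logarithm. Hence $a^*a=\Delta^2$ and $bb^*=\Delta_*^2$, and $\Theta$ is unitary a.e.

By the maximality of $a$ and $b$ there are Schur functions $\theta$ and $\vartheta$ with $\theta a=o1_\cU$ and $b\vartheta=o1_\cY$. As $a$ has dense range and $b$ is injective, also $a\theta=o1_{\cY'}$ and $\vartheta b=o1_{\cU'}$. Using $a^*c=-\varphi^*b$, we obtain on $i\R$
\begin{equation}\label{eq:oTheta}
 \overline o\,a=\theta^*(1-\varphi^*\varphi),\qquad\overline o\,b=(1-\varphi\varphi^*)\vartheta^*,\qquad\overline o\,c=-\theta^*\varphi^*b .
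\end{equation}
Consequently $\overline o^{\,2}\Theta$ has a continuation $\Psi$ to the strip $-\sigma<\re\mu<0$ with some bound $M\ge1$, and $\Psi/(o^\#)^2$ continues $\Theta$.

The Poisson kernels of the half-plane and of the strip, for the boundary line $i\R$, are
$$
 P_x(\tau)=\re\frac1{\pi(x+i\tau)},\qquad P^\sigma_x(\tau)=\frac1{2\sigma}\re\cot\frac{\pi(x+i\tau)}{2\sigma},\qquad0<x<\sigma .
$$
We have $P_x(\tau)-P_x^\sigma(\tau)\le Kx/(1+\tau^2)$ with $K=K(\sigma)$. For $|\tau|\ge1$ this follows from $P_x^\sigma\ge0$. For $|\tau|\le1$ it holds because the difference is harmonic for $|x|<2\sigma$ and vanishes at $x=0$.

Apply the Poisson-Jensen inequality in the strip to the functions $(\Psi v,w)$, with unit vectors $v$ and $w$. Their boundary values on $i\R$ have modulus at most $e^{-\ell}$. Since $\log|o^\#(-x+i\omega)|^2=-(P_x*\ell)(\omega)$, we get
\begin{align*}
 \log\|\Theta(-x+i\omega)\|&\le\log M+\int_\R(P_x-P_x^\sigma)(\omega-\tau)\,\ell(\tau)\ud\tau\\
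 &\le\log M+2Kx(1+\omega^2)\int_\R\frac{\ell(\tau)}{1+\tau^2}\ud\tau .
\end{align*}
Thus $\Theta$ is lossless on $\Omega_\delta$, with some bound, for $\delta(\omega)=\sigma/(1+\omega^2)$. By \eqref{eq:axis} there is a passive realization with $\|(i\omega-A)^{-1}\|=O(1+\omega^2)$, and the decay rate follows from \cite{BoTo10}.
\end{proof}

\begin{rem}
If $\|\varphi\|_\infty<1$, then $1/o$ is bounded. By \eqref{eq:oTheta}, the number in Theorem \ref{T:rate} is then the supremum of the $\sigma$ for which $\varphi$ extends boundedly to $\re\mu>-\sigma$.
\end{rem}

\begin{proof}[Proof of the second assertion of Theorem \ref{T:szego}]
Fix $\beta\in(0,2)$, put $\omega_n:=8^n$, and define
$$
 g(\mu):=\sum_{n=1}^\infty\omega_n^\beta\left(\frac1{1+\mu-i\omega_n}+\frac1{1+\mu+i\omega_n}\right),\qquad a_0(\mu):=\frac{\varepsilon\,e^{-g(\mu)}}{2+\mu}.
$$
The $n$th term of the series is locally $O(\omega_n^{\beta-2})$. Hence $g$ is holomorphic on $\re\mu>-1$, and it has positive real part there. On $\cplus$, $\re g$ is the Poisson integral of its values on $i\R$, by monotone convergence. So $a_0$ is outer on $\cplus$.

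The function $w:=a_0a_0^\#$ is holomorphic on $|\re\mu|<1$, with $|w(\mu)|\le\varepsilon^2/|4-\mu^2|$. Set
$$
 Z(\mu):=\frac1{2\pi i}\int_{-3/4-i\infty}^{-3/4+i\infty}\frac{w(s)}{\mu-s}\ud s,\qquad\re\mu>-\tfrac34,
$$
and choose $\varepsilon>0$ so small that $|Z|\le\frac12$ on $\re\mu\ge-\frac12$. For $\mu\in\cplus$ the contour can be moved to $i\R$. This shows that $2\re Z$ is the Poisson integral of $|a_0|^2$. Hence
$$
 \varphi:=\frac{1-Z}{1+Z}
$$
is a nonconstant Schur function which is bounded on $\re\mu>-\frac12$. On $i\R$ we have $1-|\varphi|^2=|a|^2$, with the outer function $a:=\sqrt2\,a_0/(1+Z)$. In particular, \eqref{eq:szego} holds.

The function $q=a/\overline a$ continues as $a/a^\#$. For $0<x<\frac12$, uniformly in $x$ and $\omega$,
\begin{align*}
 \log|q(-x+i\omega)|&=\re g(x+i\omega)-\re g(-x+i\omega)+O(1)\\
 &=\sum_{n\ge1}\omega_n^\beta\big(D_x(\omega-\omega_n)+D_x(\omega+\omega_n)\big)+O(1),
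\end{align*}
where
$$
 D_x(\tau):=\frac{2x(\tau^2-1+x^2)}{\big((1+x)^2+\tau^2\big)\big((1-x)^2+\tau^2\big)} .
$$

We have $D_x(\tau)\le2x/(1+\tau^2)$. Splitting the sum according to whether $\omega_n\le2|\omega|$ or not, we obtain $\log|q(-x+i\omega)|\le Kx(1+|\omega|)^\beta+O(1)$. By \eqref{eq:thetascalar}, $\Theta$ is lossless on $\Omega_\delta$, with some bound, for $\delta(\omega)=\frac12(1+|\omega|)^{-\beta}$. By \eqref{eq:axis} and \cite{BoTo10}, the exponent $\gamma=1/\beta$ is attained.

On the other hand, $D_x(\tau)\ge0$ for $|\tau|\ge1$, and $D_x(2)\ge x/6$. At $\omega=\omega_n+2$ all terms of the sum are therefore nonnegative, and
$$
 \log|q(-x+i\omega)|\ge x\omega_n^\beta/6-O(1).
$$
Since $|q|=|\det\Theta|\le16$ for $x<\min\{\delta_\varphi(\omega),\frac12\}$, it follows that $\delta_\varphi(\omega_n+2)=O(\omega_n^{-\beta})$. Corollary \ref{C:classes} now excludes every $\gamma>1/\beta$.
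\end{proof}

In this example both $\varphi$ and its spectral factor $a$ are bounded on $\re\mu>-\frac12$. The obstruction to exponential stability lies entirely in the entry $c$ of $\Theta$.

\section{Positive definite functions}\label{sec:posdef}

Let $k(t)=\int_\R e^{i\omega t}\ud\nu(\omega)$, where $\nu\ne0$ is a finite positive scalar measure. The \emph{maximal correlation} $\rho(t)$ is the cosine of the angle in $L^2(\nu)$ between the closed spans of $\{e^{i\omega s}\mid s\le0\}$ and $\{e^{i\omega s}\mid s\ge t\}$.

\begin{thm}\label{T:posdef}
The following conditions are equivalent:
\begin{enumerate}
\item There are an exponentially stable contraction $C_0$-semigroup $T(t)$ on a Hilbert space and a vector $x$ such that $k(t)=(T(t)x,x)$ for $t\ge0$.
\item $\rho(t)=O(e^{-\alpha t})$ for some $\alpha>0$.
\item $\mathrm d\nu=|a(i\omega)|^2\,\mathrm d\omega/2\pi$ for an outer function $a\in H^2_+$, and $q:=a/\overline a$ continues to the left, with some bound, in a half-plane $\re\mu>-\sigma$ with $\sigma>0$.
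\end{enumerate}
\end{thm}

The passage from 2 to 3 is a classical argument of prediction theory; compare \cite{HeSa67,IbRo78}. What our method adds is the passage to 1. In the language of stochastic realization \cite{LiPi85}, it gives an exponentially stable Markovian representation of every mean-square continuous scalar stationary Gaussian process that satisfies 2.

\begin{proof}
Assume 1. Let $U(t)$ be a unitary dilation of $T(t)$, and let $P$ be the projection onto the original space. The map $e^{i\omega s}\mapsto U(s)x$ extends to an isometry on $L^2(\nu)$, and
$$
 \big(U(t+s)x,U(-s')x\big)=\big(T(t)PU(s)x,PU(-s')x\big),\qquad s,s',t\ge0 .
$$
Taking linear combinations gives $\rho(t)\le\|T(t)\|$, which proves 2.

Assume 2. Since $\rho(t)\to0$, the intersection over $t$ of the closed spans of $\{e^{i\omega s}\mid s\le t\}$ is zero. By the Szeg\H{o}-Kre\u\i n theorem \cite{IbRo78}, $\mathrm d\nu=|a|^2\mathrm d\omega/2\pi$ with $a$ outer. The functions $e^{i\omega s}\overline a$ and $e^{-i\omega s}a$, $s\ge0$, span dense subspaces of $H^2_-$ and $H^2_+$, respectively. Hence $\rho(t)$ is the norm of $h\mapsto P_+(e^{t\mu}qh)$ on $H^2_-$. By Nehari's theorem there are $q_n\in e^{-n\mu}H^\infty(\cminus)$ with $\|q-q_n\|_{L^\infty(i\R)}=O(e^{-\alpha n})$. The maximum principle gives
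$$
 |q_{n+1}(\mu)-q_n(\mu)|=O\big(e^{-\alpha n+(n+1)|\re\mu|}\big),\qquad\mu\in\cminus .
$$
Thus $q_n$ converges uniformly on $-\alpha/2<\re\mu<0$ to a bounded continuation of $q$. This proves 3.

Assume 3, and take $\delta\equiv\sigma$. Let $\cX_1:=P_+(qH^2_-)$ and $\cX:=QL^2$, both with lifted norms, and let $\cX_2:=H^2_+$. By Lemma \ref{L:contour}, $\cX_1\subset\cX\subset\cX_2$ continuously. By \eqref{eq:RQ}, $S(t)$ acts on $\cX$ as a quotient of multiplication by $e^{t\zeta}$, so its norm there is at most $e^{-\sigma t}$. The operator $\dA_o$ is a contraction on all three spaces. For $\cX_1$ this follows from $\dA_oP_+(qh)=P_+\big(q\frac{1+\mu}{1-\mu}h\big)$. By Lemma \ref{L:average}, $S(t)$ is an exponentially stable contraction semigroup on $\cX$ in the norm \eqref{eq:norm}.

Since $\|g\|_{H^2}\le\|g\|_{\cX_1}$ and $f$ is the mean of $g$ and $2f-g$, we have $\|f\|_{H^2}\le\tn f$. On the other hand $a=P_+(q\overline a)$ lies in $\cX_1$ with norm at most $\|a\|_{H^2}$, and the choice $g=a$ gives $\tn a\le\|a\|_{H^2}$. So the inclusion $\iota$ of the renormed space into $H^2_+$ is a contraction that preserves the norm of $a$, whence $\iota^*\iota a=a$. The inner product of $S(t)a$ and $a$ is therefore the same in that space as in $H^2_+$, where it equals $k(t)$. This proves 1.
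\end{proof}

\section{Final remarks}

For a general Schur function, $\Theta$ takes over the role that the function itself has in the spectral theory of inner functions. Its continuation to the left determines, up to an absolute factor, the least resolvent norm on $i\R$ that is compatible with passivity.

The realization in Theorem \ref{T:main} acts by the same formulas as the observable de Branges-Rovnyak model, on a subspace of its state space with another norm. We do not claim that it is unique or that it preserves energy, and we have not optimized $K_0$. Theorem \ref{T:rate} identifies a supremum; the realizations that approach it are constructed separately for each rate. By Proposition \ref{P:upper}, a finite positive supremum is attained whenever $\Theta$ is lossless, with some bound, on the whole half-plane $\re\mu>-\alpha_2$. We have not characterized attainment in general.

\end{document}
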